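\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bx}{\mathfrak{B}}
\newcommand{\Dn}{\mathfrak{A}}

\title{Polynomial calculus needs unbounded degree for graph isomorphism even when coefficient rings are mixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drecun's algebraic certificates for graph automorphism groups are derivations of polynomials over one field. We consider a stronger proof system. Each step may use a different commutative ring, derived polynomials may be carried between rings, and sums of squares may be used over the reals. We prove that for every $k$ there are two non-isomorphic graphs whose isomorphism equations have no refutation of degree $k$ in this system, even with the substitution rule. It follows that certificates for automorphism groups in this system need monomials with unboundedly many variables that send a vertex out of its orbit. It also follows that refutations without the substitution rule admit no polynomial bound on their number of monomials. The graphs are built from an element of prime order in a homotopy group of a sphere. The proof gives no useful bound on their size in terms of $k$.
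\end{abstract}

\section{Introduction}

Two graphs with adjacency matrices $A$ and $B$ are \emph{isomorphic} if $AX=XB$ for some permutation matrix $X$. When $A=B$, the solutions form the \emph{automorphism group}. A solution is easy to check. It is much less clear how to certify that there is no solution, or that a given list of solutions generates all the others. Since the conditions on $X$ are polynomial equations, one can try to derive the polynomial $1$ from them, as in the polynomial calculus \cite{CEI}. The degree of such a derivation governs the cost of finding it by Gr\"obner basis methods.

Drecun \cite{Drecun} recently turned this idea into a certifying algorithm for automorphism groups. His certificates are derivations over a large prime field, with an additional rule for substituting variables. He asks for lower bounds, and suggests two ways to improve the construction: moving to another field, and delegating some steps to a general method such as NulLA \cite{Nulla}. This leads to a basic question. If every step may use whichever coefficients suit it best, does bounded degree suffice for all graphs?

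The known lower bounds for the polynomial calculus do not answer this. Berkholz and Grohe \cite{BG15,BG17} gave graphs which need high degree over each prime field separately. These graphs, like those of Cai, F\"urer and Immerman \cite{CFI}, encode linear equations modulo small primes, and they exploit the fact that a derivation is confined to one characteristic. Lichter's structures \cite{Lichter} defeat rank logic over all prime fields, but they encode linear equations over the rings $\Z/2^i$. The cohomological algorithms of \'O~Conghaile \cite{OC}, which repeatedly solve linear systems over $\Z$, handle such equations, and also disjunctions of systems over different primes \cite{LP}.

The closest earlier result is due to Gkantzounis \cite{Gka}, who showed that no fixed level of cohomological equivalence decides isomorphism. That algorithm remembers only which partial isomorphisms it has discarded. In algebraic terms, its only lemmas are monomials. The polynomial calculus may keep any polynomial as a lemma and multiply it again, for any number of rounds. We know of no way to simulate this with monomial lemmas in positive characteristic; compare \cite{DV}.

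In this paper, we answer the question in the negative, with arbitrary polynomial lemmas allowed. Our proof system contains the polynomial calculus over every commutative ring, rules for passing polynomials between rings, a rule for real sums of squares, and substitution. For every $k$ we construct non-isomorphic graphs which it cannot distinguish in degree $k$ (Theorem \ref{thm:main}). We deduce a corresponding bound for certificates of automorphism groups (Corollary \ref{cor:aut}), and a superpolynomial size bound for refutations without substitution (Corollary \ref{cor:size}).

The graphs encode the problem of extending a map from the boundary of a cube to its interior. The obstruction is Serre's element of order $p$ in the homotopy groups of spheres. We show that the problem nevertheless has a signed ``solution'', valid as long as fewer than $p$ places in the cube are inspected at once. We then show that conditioning this solution changes it only by a combination of true symmetries. This second step is what handles polynomial lemmas. The view of homotopy classes through tests of bounded degree comes from Podkorytov \cite{Pod}, and signed solutions are the designs of Nullstellensatz lower bounds \cite{Buss}. Encoding group constraints by graphs, and using uniform solutions with prime power denominators, follow \cite{CFI,BG17}.

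\section{A proof system with mixed coefficients}

In this section we recall the polynomial encodings and define the proof system.

\subsection{Polynomial encodings}

Let $G$ and $H$ be graphs on $n$ vertices with adjacency matrices $A$ and $B$. Let $X=(x_{u,v})$ be a matrix of indeterminates, with $u\in V(G)$ and $v\in V(H)$. The set $\mathcal{I}(G,H)$ consists of the following integer polynomials:
\begin{itemize}
\item $x_{u,v}^2-x_{u,v}$;
\item $x_{u,v}x_{u,v'}$ for $v\ne v'$, and $x_{u,v}x_{u',v}$ for $u\ne u'$;
\item $\sum_v x_{u,v}-1$ for each $u$, and $\sum_u x_{u,v}-1$ for each $v$;
\item the entries of $AX-XB$.
\end{itemize}
Its zeros are the isomorphisms from $G$ to $H$. Given automorphisms $a_1,\dots,a_t$ of $G$, the set $\mathcal{A}(G,a_1,\dots,a_t)$ of \cite{Drecun} is $\mathcal{I}(G,G)$ together with the monomials $\operatorname{ExIso}_a=\prod_u x_{u,a(u)}$ for $a\in\langle a_1,\dots,a_t\rangle$. It has no zero exactly when the $a_i$ generate $\operatorname{Aut}(G)$.

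\subsection{Proof system}

Rings are commutative, with $1\ne0$, and monomials have coefficient $1$. Let $F$ be a set of integer polynomials. Each line of a derivation from $F$ is a polynomial over some ring, obtained by one of the following rules.
\begin{description}
\item[Tautology.] Derive a member of $F$, over any ring.
\item[Ideal.] From $f_1,\dots,f_t$ over $K$ derive $\sum_i h_if_i$, for any polynomials $h_i$ over $K$.
\item[Substitution.] From $f$ derive $f^s$, where $s$ maps variables to variables and $F^s\subseteq F\cup -F$ over $\Z$.
\item[Transfer.] From $\sum_M c_MM$ over $K$ derive $\sum_M\theta(c_M)M$ over $K'$, where $\theta$ is any additive map to $K'$ from the additive group generated by the $c_M$.
\item[Monomial.] From $cM$, where $M$ is a monomial and $c\neq0$, derive $M$ over any ring.
\item[Squares.] From $f_1^2+\dots+f_t^2$ over $\mathbb{R}$ derive $f_1$.
\end{description}
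The first three rules are those of \cite{Drecun}, except that we impose the condition on $s$ over $\Z$. The substitutions used there, which come from automorphisms, satisfy it. A \emph{refutation} is a derivation of $1$ over some ring.

\begin{example}
From $2x+2y$ over $\Z/4$, Transfer gives $x+y$ over $\mathbb{F}_2$. From $3x-3y$ over $\mathbb{R}$ it gives $x-y$ over any ring, including $\mathbb{F}_3$. A sum-of-squares refutation derives a polynomial $1+\sum_i f_i^2$, from which Squares gives $1$.
\end{example}

\begin{theorem}[Soundness]
Every polynomial derivable from $F$ vanishes at every $0/1$ point at which $F$ vanishes over $\Z$.
\end{theorem}
\begin{proof}
We use induction on the derivation. The value of a polynomial at a $0/1$ point is a sum of some of its coefficients, which justifies Transfer and Monomial. Composing a zero of $F$ with an allowed substitution gives a zero of $F$. The other rules are clear.
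\end{proof}

The \emph{monomials of a derivation} are those occurring in its lines, in the multipliers $h_i$, and in the polynomials $f_i$ of the Squares rule. The \emph{width} of a monomial is its number of distinct variables. The width of a polynomial or a derivation is the largest width of its monomials. Width is at most degree, so a lower bound on width is also one on degree.

\begin{lemma}\label{lem:subst}
Let $s$ map each variable to a variable or to $0$, and suppose that $F^s\subseteq F'\cup -F'\cup\{0\}$. Applying $s$ to a derivation from $F$ without Substitution gives a derivation from $F'$ without Substitution, up to Ideal steps with constant multipliers. In particular, Substitution can be eliminated from any derivation without increasing its width.
\end{lemma}
\begin{proof}
The map $f\mapsto f^s$ is a ring homomorphism which sends monomials to monomials or to $0$. Each coefficient of $f^s$ is a sum of coefficients of $f$, so the map also commutes with Transfer. For the last claim, replace the uses of Substitution one at a time, starting with the first, by the image of the derivation of the premise.
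\end{proof}

\section{Constructing the graphs}

From now on we fix $k\ge1$ and a prime $p>2k$. We put
\[ q=2p-2,\qquad m=2p^2,\qquad d=m+q,\qquad L=4\cdot12^k. \]

\subsection{Notation and definitions}

We use simplicial sets \cite{GJ}, and maps between them are simplicial. Every simplicial group is a Kan complex. Hence a map into it extends along an inclusion whenever its geometric realization extends continuously.

Let $\Lambda$ be Milnor's free simplicial group on the sphere $\Delta^m/\partial\Delta^m$. Thus $\Lambda_n$ is freely generated by the finitely many $n$-simplices other than the base point, and $\Lambda_n=1$ for $n<m$. We need three classical facts.
\begin{enumerate}
\item $\Lambda$ has the homotopy type of the loop space of $S^{m+1}$ \cite[Section V.6]{GJ}.
\item $H_i(\Lambda;\Z)$ is $\Z$ if $m$ divides $i$, and $0$ otherwise. The group $\pi_{d-1}(\Lambda)=\pi_{(m+1)+2p-3}(S^{m+1})$ has an element $\alpha$ of order $p$ \cite{Serre}.
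\item Let $\Lambda^{(t)}$ be the $t$-th term of the mod $p$ lower central series, taken in each dimension. Then $\varprojlim_t\pi_i(\Lambda/\Lambda^{(t)})$ is the $p$-completion of the finitely generated abelian group $\pi_i(\Lambda)$ \cite{Rector,Quillen}.
\end{enumerate}
We may therefore fix a quotient $Q=\Lambda/\Lambda^{(t)}$ in which $\alpha$ remains non-zero. Each $Q_n$ is a finite $p$-group, trivial for $n<m$. A bar denotes the image under $\Lambda\to Q$.

Let $\Omega=[-L,L]^d$, triangulated as the $d$-th power of a directed path. A \emph{box} is a product of $d$ non-empty subintervals of $[-L,L]$ with integer endpoints, possibly single points. Its \emph{size} is the length of its longest side. We write $\Bx_r$ for the set of boxes of size at most $r$, ordered by inclusion. The members of $\Bx_1$ are called \emph{cells}.

For $1\le\ell\le L$, let $O_\ell$ be the set of points of $\Omega$ with some coordinate of absolute value at least $\ell$. Thus $O_L$ is the boundary sphere. Note that a box in $\Bx_r$ which meets $O_{\ell+r}$ lies in $O_\ell$. Since $O_{L/2}$ deformation retracts onto $O_L$, we can fix a map $g:O_{L/2}\to\Lambda$ whose restriction to $O_L$ represents $\alpha$. By the choice of $Q$, the map $\bar g|_{O_L}$ does not extend to $\Omega$.

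\begin{lemma}\label{lem:boxes}
If $U$ is a union of $j$ boxes of size less than $2\ell$, then $H^i(U,U\cap O_\ell)=0$ for $i>j$, with any coefficients.
\end{lemma}
\begin{proof}
A non-empty intersection of these boxes is again such a box $B$. The non-empty sets $B\cap\{|x_i|\ge\ell\}$ are boxes with a common point, so $B\cap O_\ell$ is empty or contractible. By the nerve theorem, both $U$ and $U\cap O_\ell$ are homotopy equivalent to complexes of dimension less than $j$.
\end{proof}

\subsection{The graphs}

For a set $S$ of cells with union $U$, let $P(S)$ be the set of maps $U\to Q$ which equal $\bar g$ on $U\cap O_L$. Let $\Gamma(S)$ be the group of maps $U\to Q$ which equal $1$ on $U\cap O_L$. Let $\Gamma$ be the group of maps $\Omega\to Q$ which equal $1$ on $O_L$. It is a finite $p$-group, and it acts on $P(S)$ by left multiplication.

\begin{lemma}\label{lem:trans}
If $|S|\le4k$, then $P(S)$ is non-empty and restriction $\Gamma\to\Gamma(S)$ is onto. Hence $\Gamma$ is transitive on $P(S)$.
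\end{lemma}
\begin{proof}
We have $\pi_i(Q)=0$ for $i<m$, and $m>4k$. By Lemma \ref{lem:boxes}, the groups $H^{i+1}(U,U\cap O_L;\pi_iQ)$ and $H^{i}(U,U\cap O_L;\pi_iQ)$ vanish for all $i$. The former contain the obstructions to extending $\bar g$ over $U$. The vanishing of the latter shows that each $\gamma\in\Gamma(S)$ is null-homotopic relative to $U\cap O_L$. Extending $\gamma$ by $1$ to $U\cup O_L$ thus gives a null-homotopic map, which extends to $\Omega$.
\end{proof}

The graph $G$ has a vertex $(c,a)$ for each cell $c$ and each $a\in\Gamma(\{c\})$. The graph $H$ has a vertex $(c,a)$ for each cell $c$ and each $a\in P(\{c\})$. The vertices with first entry $c$ form the \emph{class} of $c$, which has the same size in both graphs. In both graphs, $(c,a)$ is adjacent to $(c',a|_{c'})$ for every cell $c'\subsetneq c$.

We also add the same \emph{auxiliary} vertices to both graphs. For each cell $c$ there is a vertex $z_c$ adjacent to the class of $c$. We attach leaves to the $z_c$ so that their degrees are distinct and exceed all other degrees in both graphs.

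\begin{lemma}\label{lem:noniso}
The graphs $G$ and $H$ are connected and not isomorphic.
\end{lemma}
\begin{proof}
The classes of cells of dimension $0$ and $1$ are singletons. They form a connected subgraph, to which every other class vertex is adjacent. So the graphs are connected.

An isomorphism must fix each $z_c$. It then preserves the class of $c$, which is the set of neighbors of $z_c$ that are not leaves. The images $(c,b_c)$ of the vertices $(c,1)$ satisfy $b_c|_{c'}=b_{c'}$ for $c'\subset c$. So the $b_c$ glue to an extension of $\bar g|_{O_L}$ to $\Omega$, which does not exist.
\end{proof}

\section{Constructing the designs}

In this section we construct linear functionals which will vanish on every polynomial derivable in width $k$. We need one family of them with $p$ inverted, and one with all other primes inverted.

\subsection{Designs and closed families}

For a ring $A$ and a set $Y$, let $A[Y]$ be the free $A$-module on $Y$. Maps between sets are extended linearly. The \emph{mass} of an element of $A[Y]$ is the sum of its coefficients.

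Each $y\in P(S)$ gives a partial isomorphism from $G$ to $H$. It sends $(c,a)$ to $(c,y|_c\,a)$ for $c\in S$, and fixes the auxiliary vertices. Accordingly, we read the variables as functions of $y$:
\begin{itemize}
\item $x_{(c,a),(c,b)}$ is the indicator of $b=y|_c\,a$;
\item $x_{u,u}=1$ for auxiliary $u$;
\item all other variables are $0$.
\end{itemize}
A monomial $M$ of width $j$ then becomes a function on $P(S_M)$, for a set $S_M$ of at most $j$ cells. We call $M$ \emph{void} if this function is zero.

Let $A$ be a subring of $\mathbb{Q}$. A \emph{design of level $j$} over $A$ is a family $w_S\in A[P(S)]$, for $|S|\le j$, which is compatible with restriction. The group ring $A[\Gamma]$ acts on designs. For a monomial $M$, and a polynomial $f=\sum_M c_MM$ over $K$, both of width at most $j$, we put
\[ w(M)=\sum_{y\in P(S_M)}w_{S_M}(y)M(y),\qquad w(f)=\sum_M c_M\otimes w(M)\in K\otimes_\Z A. \]

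\begin{lemma}\label{lem:axioms}
Every design of level at least $2$ vanishes on $\mathcal{I}(G,H)$.
\end{lemma}
\begin{proof}
Regard each auxiliary vertex as a class of its own. Delete from a member of $\mathcal{I}(G,H)$ the monomials with a variable that is read as $0$. What remains involves at most two classes. For instance, $(AX-XB)_{u,v}$ involves only the classes of $u$ and $v$. Every $y$ defined on their cells gives a class-preserving isomorphism between the subgraphs induced on these classes, so the polynomial vanishes at $y$.
\end{proof}

We call a set $W$ of designs of level $2k$ \emph{closed} if the following hold for every monomial $M$ of width at most $k$.
\begin{description}
\item[(W1)] For each $w\in W$ there is $w'\in W$ such that $w(MM')=w'(M')$ for all monomials $M'$ of width at most $k$.
\item[(W2)] If $M$ is not void, then $w(M)=1$ for some $w\in W$.
\end{description}

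With $p$ inverted, averaging gives a closed set. Let $N_S$ be the kernel of $\Gamma\to\Gamma(S)$. For $|S|,|S'|\le2k$ and $y\in P(S)$, the extensions of $y$ to $P(S\cup S')$ form one $N_S$-orbit, by Lemma \ref{lem:trans}. Let $u^y_{S'}$ be the restriction to $S'$ of the uniform distribution on this orbit. Then $u^y$ is a design of level $2k$ over $\Z[1/p]$. For $S=\emptyset$ we write simply $u$.

\begin{lemma}\label{lem:away}
Let $A$ be $\Z[1/p]$ or $\mathbb{Q}$. Every design of level $2k$ over $A$ agrees at level $k$ with an $A$-linear combination of the designs $u^y$, where $y\in P(S)$ and $|S|\le k$. The $\Z[1/p]$-span $W_0$ of these $u^y$ is closed.
\end{lemma}
\begin{proof}
For $|S|\le k$, let $e_S\in A[\Gamma]$ be the average of the elements of the normal subgroup $N_S$. These elements are central. For any design $w$ of level $2k$, computing on $S\cup S'$ shows that $e_Sw=\sum_yw_S(y)u^y$ at level $k$. Also $e_Sw_S=w_S$, so $\prod_S(1-e_S)\,w=0$ at level $k$. Expanding the product gives $w=\sum_Se_S\lambda_Sw$ at level $k$, with $\lambda_S\in A[\Gamma]$. Each $\lambda_Sw$ is a design of level $2k$, and the first claim follows.

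The functional $M'\mapsto u^y(MM')$ is a $\Z[1/p]$-combination of designs $u^{y'}$ with $y'\in P(S\cup S_M)$. These have level $2k$, so the first claim gives (W1). For (W2), take $u^y$ with $y\in P(S_M)$ and $M(y)=1$.
\end{proof}

\subsection{Pseudo-maps}

Let $R=\Z_{(p)}$ be the ring of fractions with denominator prime to $p$. To construct designs over $R$ we work in $\Lambda$, whose homology is known. For $U\subseteq\Omega$, let $E(U)$ be the group of maps $U\to\Lambda$.

Let $h:O_\ell\to\Lambda$. A \emph{pseudo-map} of level $j$ and scale $r$, \emph{equal to $h$ on $O_\ell$}, is a family
\[ \varphi(B_1,\dots,B_j)\in R[E(B_1)\times\dots\times E(B_j)],\qquad B_1,\dots,B_j\in\Bx_r, \]
with the following properties.
\begin{description}
\item[(P1)] It is compatible with restriction to smaller boxes and with permutations of the indices.
\item[(P2)] If $B_1=B_2$, it is supported on tuples $(y_1,\dots,y_j)$ with $y_1=y_2$.
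\item[(P3)] If $B_1\subseteq O_\ell$, it is supported on tuples with $y_1=h|_{B_1}$.
\end{description}
Forgetting $y_j$ gives an element which does not depend on $B_j$, since the poset $\Bx_r$ is connected. This defines a pseudo-map of level $j-1$, the \emph{marginal} of $\varphi$. At level $0$ only the mass remains. Every $\mu\in R[E(\Omega)]$ gives by restriction a family satisfying (P1) and (P2).

Let $I(B)\subseteq R[E(B)]$ be the submodule of elements of mass zero. Consider a set of $j$-tuples of boxes which is closed under passing to smaller boxes. A \emph{section} over this set assigns to each tuple an element of $I(B_1)\otimes\dots\otimes I(B_j)$, compatibly with restriction. The next lemma is where the homology of $\Lambda$ enters. We prove it in Appendix \ref{app}.

\begin{lemma}\label{lem:sections}
Let $1\le j<p$ and $1\le r\le\rho<\ell\le L$. Call a tuple in $\Bx_r^j$ \emph{degenerate} if two of its entries lie in a common box of size at most $\rho$, or if one of them lies in $O_\ell$.
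\begin{enumerate}
\item[(a)] Every section over the degenerate tuples extends to $\Bx_r^j$.
\item[(b)] Every section over $\Bx_r^j$ which vanishes on the degenerate tuples is a finite sum of sections
\[ (B_1,\dots,B_j)\mapsto\zeta_1|_{B_1}\otimes\dots\otimes\zeta_j|_{B_j} \]
of the following kind. There is a non-degenerate tuple $(T_1,\dots,T_j)$ such that each $\zeta_i\in R[E(\Omega)]$ has mass zero and is supported on maps which equal $1$ on every box disjoint from $T_i$.
\end{enumerate}
\end{lemma}

Part (a) shows that the impossible extension of $g$ exists as a pseudo-map.

\begin{lemma}\label{lem:exists}
There is a pseudo-map $\Phi$ of level $2k$, scale $3^k$ and mass $1$, equal to $g$ on $O_{3L/4}$.
\end{lemma}
\begin{proof}
We start with the number $1$, as a pseudo-map of level $0$ and scale $12^k$, with $\ell=L/2$. We repeat the following step $2k$ times. Given $\psi$ of level $j-1$ and scale $2r$, equal to $g$ on $O_\ell$, we construct $\varphi$ of level $j$ and scale $r$, with the same mass, equal to $g$ on $O_{\ell+r}$. In total $\ell$ grows by less than $12^k=L/4$.

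Consider the tuples which are degenerate for the parameters $\rho=r$ and $\ell+r$. A \emph{cover} of a tuple is a list of at most $j-1$ boxes in $\Bx_{2r}$, together with an assignment of each entry of the tuple to a set containing it, which is either a listed box or $O_\ell$. A cover defines a value at the tuple. We evaluate $\psi$, or one of its iterated marginals, on the list, restrict to the entries, and use $g$ for the entries assigned to $O_\ell$. By (P1)--(P3), the value is unchanged by three moves:
\begin{itemize}
\item enlarging a listed box;
\item replacing two listed boxes by one that contains both;
\item removing a listed box contained in $O_\ell$ and assigning its entries to $O_\ell$.
\end{itemize}

Each reason for degeneracy gives a cover. Either we replace two entries by a common box in $\Bx_r$, or we assign an entry contained in $O_{\ell+r}$ to $O_\ell$. Any two such covers lead to a common cover by the moves. If they concern disjoint sets of indices, we perform both changes. Two pairs which share an index fit in one box of size at most $2r$. If an entry of a pair lies in $O_{\ell+r}$, then the common box of the pair lies in $O_\ell$.

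This defines $\varphi$ on the degenerate tuples, where it satisfies (P1)--(P3). The same moves show that forgetting any one coordinate of $\varphi$ gives $\psi$ on the remaining boxes.

Now use the splitting $R[E(B)]=R\cdot1\oplus I(B)$, which commutes with restriction. It splits $\varphi$ into components indexed by the set $J\subseteq\{1,\dots,j\}$ of positions at which the factor $I(B)$ is taken. For a proper subset $J$, the component is determined by a marginal, so $\psi$ extends it to all tuples. We extend the remaining component by Lemma \ref{lem:sections}(a). Finally, we average over the $j!$ permutations of the indices, which is possible in $R$ because $j<p$. The result satisfies (P1) and is unchanged on the degenerate tuples. Conditions (P2) and (P3) concern only those tuples.
\end{proof}

Part (b) shows that a pseudo-map with trivial boundary values is, at a smaller scale, a combination of true maps.

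\begin{lemma}\label{lem:real}
Let $0\le j<p$ and $3^jr<\ell$, and suppose that $\ell^*=\ell+(3^j-1)r/2$ is at most $L$. Let $\varphi$ be a pseudo-map of level $j$ and scale $3^jr$, equal to $1$ on $O_\ell$. Then $\varphi$ agrees at scale $r$ with some $\mu\in R[E(\Omega)]$ supported on maps which equal $1$ on $O_{\ell^*}$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, take a multiple of the map $1$. For $j\ge1$, apply the induction hypothesis to the marginal, with $3r$ in place of $r$, and subtract the result from $\varphi$. We may thus assume that $\varphi$ has scale $3r$, equals $1$ on $O_{\ell^*-r}$, and has zero marginal.

The values of $\varphi$ now form a section. By (P2) and (P3), a value at a tuple with two equal boxes, or with a box in $O_{\ell^*-r}$, is determined by a marginal and is therefore zero. So at scale $r$ the section vanishes on the tuples which are degenerate for the parameters $\rho=3r$ and $\ell^*-r$. Write it as in Lemma \ref{lem:sections}(b).

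For one summand, consider the product $\zeta_1\cdots\zeta_j$ in the group ring of $E(\Omega)$. No $T_i$ meets $O_{\ell^*}$, so the product is supported on maps which equal $1$ there. Restrict it to a tuple $(B_1,\dots,B_j)\in\Bx_r^j$. Each $B_l$ meets at most one $T_i$, because $\rho=3r$. If some $T_i$ meets no $B_l$, then $\zeta_i$ restricts to zero. Otherwise the $B_l$ and the $T_i$ are matched one to one. In both cases the restriction equals
\[ \sum_{\pi}\zeta_{\pi(1)}|_{B_1}\otimes\dots\otimes\zeta_{\pi(j)}|_{B_j}, \]
summed over all permutations $\pi$. Since $\varphi$ is symmetric, the sum of all these products restricts to $j!\,\varphi$. We divide by $j!$.
\end{proof}

\subsection{Designs at the prime $p$}

Let $\varphi$ be a pseudo-map of level $j$ and scale $3^k$, equal to $g$ on $O_{3L/4}$. Two intersecting cells lie in a box of size at most $2$, and a cell which meets $O_L$ lies in $O_{3L/4}$. By (P1)--(P3), the value $\bar\varphi(c_1,\dots,c_j)$ at a tuple of cells is therefore supported on tuples which glue to members of $P(\{c_1,\dots,c_j\})$. So $\bar\varphi$ is a design of level $j$ over $R$.

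We use the fact that an element of mass $1$ in the group ring of a finite $p$-group over $R$ is invertible. It holds modulo $p$, where the augmentation ideal is nilpotent, and hence over $R$ by Nakayama's lemma. In particular, for $|S|\le2k$ and any $y\in P(S)$,
\begin{equation}\label{eq:unit}
\bar\Phi_S=\lambda y\quad\text{with $\lambda$ invertible in $R[\Gamma(S)]$.}
\end{equation}

\begin{lemma}\label{lem:atp}
The set $W_p=R[\Gamma]\,\bar\Phi$ is closed.
\end{lemma}
\begin{proof}
For (W2), choose $y\in P(S_M)$ with $M(y)=1$, and multiply $\bar\Phi$ by a lift to $R[\Gamma]$ of the element $\lambda^{-1}$ from \eqref{eq:unit}.

For (W1), it suffices by linearity to treat $w=\gamma\bar\Phi$ with $\gamma\in\Gamma$. Choose cells $c_1,\dots,c_k$ which include $S_M$. In $\Phi(B_1,\dots,B_k,c_1,\dots,c_k)$, weight each tuple by $M(\gamma\bar y)$, where $y$ denotes its last $k$ coordinates, and then forget those coordinates. This gives a pseudo-map $\varphi$ of level $k$ and scale $3^k$, equal to $g$ on $O_{3L/4}$, such that $w(MM')=(\gamma\bar\varphi)(M')$. It remains to show that $\bar\varphi$ agrees at level $k$ with a member of $W_p$.

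The values of pseudo-maps lie in group rings. They may be multiplied, and inversion of group elements extends to a linear map $\dagger$. These operations preserve (P1)--(P3), with the boundary values multiplied or inverted. Taking $\Phi$ at level $k$, we see that $\varphi\Phi^\dagger$ and $\Phi\Phi^\dagger$ both equal $1$ on $O_{3L/4}$. By Lemma \ref{lem:real} with $r=1$, there are $\mu,\nu\in R[\Gamma]$ such that
\[ \bar\varphi\,\bar\Phi^\dagger=\mu,\qquad\bar\Phi\,\bar\Phi^\dagger=\nu \]
on every $k$-tuple of cells. The element $\nu$ and the values of $\bar\Phi^\dagger$ have mass $1$, so they are invertible. Hence $\bar\varphi=\mu\nu^{-1}\bar\Phi$ at level $k$.
\end{proof}

The same design gives the positivity needed for the Squares rule.

\begin{lemma}\label{lem:psd}
For every real polynomial $f$ of width at most $k$, we have $u(f^2)\ge0$.
\end{lemma}
\begin{proof}
Let $V_S$ be the space of real functions on $P(S)$, with the inner product given by the uniform distribution, and let $V=\bigoplus_{|S|\le k}V_S$. Define an operator on $V$ by
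\[ (\Pi f)_S=\sum_{|S'|\le k}\mathbb{E}[f_{S'}\mid S], \]
where the conditional expectation is taken on $P(S\cup S')$. Then $\Pi$ is self-adjoint and $\langle f,\Pi f\rangle=\sum_{S,S'}\mathbb{E}[f_Sf_{S'}]$. So it suffices to show that $\Pi$ has no negative eigenvalue.

Define $V'$ and $\Pi'$ in the same way, with $\Gamma(S)$ in place of $P(S)$. The quadratic form of $\Pi'$ is the average of $(\sum_Sf_S(\gamma))^2$ over $\gamma\in\Gamma$, so it is non-negative. For $|S|\le2k$, send a function $f$ on $P(S)$ to the function $\gamma\mapsto\sum_y\bar\Phi_S(y)f(\gamma y)$ on $\Gamma(S)$. These maps are bijective by \eqref{eq:unit}. They commute with pulling back to a larger set of cells, because $\bar\Phi$ is a design. They commute with conditional expectations, which are averages over the left action of $N_S$. Hence $\Pi$ and $\Pi'$ are similar.
\end{proof}

\section{The lower bounds}

We can now prove the main result.

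\begin{theorem}\label{thm:main}
For every $k\ge1$ there are connected non-isomorphic graphs $G$ and $H$, with the same number of vertices, such that $\mathcal{I}(G,H)$ has no refutation of width at most $k$.
\end{theorem}
\begin{proof}
Take the graphs of Lemma \ref{lem:noniso}. Call a polynomial $f$ of width at most $k$ \emph{null} if $w(f)=0$ for all $w$ in $W_0$ and in $W_p$.

First, if $cM$ is null over $K$ and $c\ne0$, then $M$ is void. Otherwise (W2) shows that $c$ vanishes in both $K\otimes\Z[1/p]$ and $K\otimes R$. Then $c$ is annihilated by a power of $p$ and by an integer prime to $p$, so $c=0$. In particular, $1$ is not null over any ring.

It remains to show that every line of a derivation of width at most $k$ is null. By Lemma \ref{lem:subst} we may assume that Substitution is not used. We check the other rules.
\begin{description}
\item[Tautology.] This is Lemma \ref{lem:axioms}.
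\item[Ideal.] The value $w(\sum_ih_if_i)$ is a $K$-linear combination of values $w(Mf_i)$, with $M$ of width at most $k$. By (W1), each of them has the form $w'(f_i)$, which is zero.
\item[Transfer.] Let $C\subseteq K$ be the group generated by the coefficients of the premise $f$, and let $w$ be a design over $A$. Since $A$ is flat over $\Z$, the map $C\otimes A\to K\otimes A$ is injective. So $w(f)$ is zero already in $C\otimes A$, and we apply $\theta\otimes1$.
\item[Monomial.] The monomial is void, as shown above, and hence null over every ring.
\item[Squares.] By Lemma \ref{lem:psd}, $u(\sum_if_i^2)=0$ implies $u(f_1^2)=0$. By the Cauchy--Schwarz inequality, $u(Mf_1)=0$ for every $M$ of width at most $k$. The indicator of $y\in P(S)$ is the monomial $\prod_{c\in S}x_{(c,1),(c,y|_c)}$. So $u^y(f_1)=0$ whenever $|S|\le k$. By Lemma \ref{lem:away} over $\mathbb{Q}$, every design of level $2k$ vanishes on $f_1$.\qedhere
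\end{description}
\end{proof}

In a certificate for an automorphism group, the axioms $\operatorname{ExIso}_a$ already have width $n$, so a finer measure is needed. Call $x_{u,v}$ \emph{foreign} if $u$ and $v$ lie in different orbits of the automorphism group. The next result holds however many other variables the monomials contain.

\begin{corollary}\label{cor:aut}
For every $k$ there is a graph $G'$ with the following property. For any generators $a_1,\dots,a_t$ of $\operatorname{Aut}(G')$, every refutation of $\mathcal{A}(G',a_1,\dots,a_t)$ has a monomial with more than $k$ distinct foreign variables.
\end{corollary}
\begin{proof}
Let $G'$ be the disjoint union of $G$ and $H$, and suppose that some refutation has no such monomial. The $\operatorname{ExIso}_a$ are the only axioms of degree greater than $2$, so an allowed substitution maps this family into itself. The variables occurring in this family are exactly those which are not foreign. Hence eliminating Substitution as in Lemma \ref{lem:subst} preserves the bound on foreign variables.

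Now set $x_{u,v}$ to $0$ when $u$ and $v$ lie in the same component, and replace $x_{v,u}$ by $x_{u,v}$ for $u\in V(G)$ and $v\in V(H)$. Every automorphism of $G'$ preserves both components. So each $\operatorname{ExIso}_a$ becomes $0$, and only foreign variables survive. Every other axiom becomes $0$ or, up to sign, a member of $\mathcal{I}(G,H)$. Lemma \ref{lem:subst} gives a refutation of $\mathcal{I}(G,H)$ of width at most $k$, contrary to Theorem \ref{thm:main}.
\end{proof}

A standard random restriction argument converts width into size.

\begin{corollary}\label{cor:size}
For every $k$ there are $c_k>0$ and, for infinitely many $n$, non-isomorphic graphs $G_n$ and $H_n$ on $n$ vertices such that every refutation of $\mathcal{I}(G_n,H_n)$ without Substitution has at least $c_kn^{k+1}$ monomials.
\end{corollary}
\begin{proof}
Let $N>2k$. Replace each vertex $u$ of $G$ and $H$ by $N$ pairwise non-adjacent copies $(u,i)$, and join the copies of adjacent vertices. The new graphs are not isomorphic. Indeed, a graph is determined by its quotient under the relation of having the same neighbors, together with the sizes of the equivalence classes, and we have only multiplied these sizes by $N$.

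For each pair $(u,v)$ choose an independent uniform permutation $\pi_{u,v}$ of $\{1,\dots,N\}$. Replace $x_{(u,i),(v,j)}$ by $x_{u,v}$ if $\pi_{u,v}(i)=j$, and by $0$ otherwise. Each axiom becomes $0$ or a member of $\mathcal{I}(G,H)$. A monomial of width greater than $k$ survives with probability at most $(N-k)^{-(k+1)}$. If a refutation had fewer than $(N-k)^{k+1}$ monomials, some choice would remove all those of width greater than $k$. This contradicts Lemma \ref{lem:subst} and Theorem \ref{thm:main}. Since $n=N|V(G)|$, the bound follows.
\end{proof}

\section{Conclusions and further work}

We have shown that polynomial calculus of bounded degree does not certify non-isomorphism for all graphs, even when it may change rings at every step and use sums of squares and substitution. In the setting of \cite{Drecun}, neither a change of field nor calls to NulLA can keep the number of foreign variables per monomial bounded.

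Our bound is qualitative. The quotient $Q$ comes from a convergence theorem, and we have not bounded the number of vertices in terms of $k$. The main remaining question is how fast the necessary degree grows with $n$, and in particular whether polylogarithmic degree always suffices.

The size bound of Corollary \ref{cor:size} does not cover the Substitution rule, and the graphs used there have many automorphisms. To cover that rule, one would look for a rigid version of the construction.

\begin{thebibliography}{DLMM08}

\bibitem[BG15]{BG15} C.~Berkholz and M.~Grohe. Limitations of algebraic approaches to graph isomorphism testing. In \emph{ICALP}, 2015. arXiv:1502.05912.

\bibitem[BG17]{BG17} C.~Berkholz and M.~Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. In \emph{SODA}, 2017.

\bibitem[Bus98]{Buss} S.~R.~Buss. Lower bounds on Nullstellensatz proofs via designs. In \emph{Proof Complexity and Feasible Arithmetics}. AMS, 1998.

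\bibitem[CEI96]{CEI} M.~Clegg, J.~Edmonds, and R.~Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. In \emph{STOC}, 1996.

\bibitem[CFI92]{CFI} J.-Y.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.

\bibitem[DLMM08]{Nulla} J.~A.~De~Loera, J.~Lee, P.~N.~Malkin, and S.~Margulies. Hilbert's Nullstellensatz and an algorithm for proving combinatorial infeasibility. In \emph{ISSAC}, 2008.

\bibitem[Dre26]{Drecun} I.~Drecun. An algorithmic construction of Nullstellensatz certificates for graph automorphism groups. arXiv:2610.28928, 2026.

\bibitem[DV21]{DV} A.~Dawar and D.~Vagnozzi. On the relative power of linear algebraic approximations of graph isomorphism. In \emph{MFCS}, 2021.

\bibitem[GJ99]{GJ} P.~G.~Goerss and J.~F.~Jardine. \emph{Simplicial Homotopy Theory}. Birkh\"auser, 1999.

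\bibitem[Gka26]{Gka} A.~Gkantzounis. Cohomological $k$-equivalence does not capture graph isomorphism. arXiv:2611.26672, 2026.

\bibitem[Lic23]{Lichter} M.~Lichter. Separating rank logic from polynomial time. \emph{J. ACM}, 70(2), 2023.

\bibitem[LP24]{LP} M.~Lichter and B.~Pago. Limitations of affine integer relaxations for solving constraint satisfaction problems. arXiv:2407.09097, 2024.

\bibitem[\'OC22]{OC} A.~\'O~Conghaile. Cohomology in constraint satisfaction and structure isomorphism. In \emph{MFCS}, 2022. arXiv:2206.15253.

\bibitem[Pod12]{Pod} S.~S.~Podkorytov. On homotopy invariants of finite degree. arXiv:1209.1952, 2012.

\bibitem[Qui69]{Quillen} D.~G.~Quillen. An application of simplicial profinite groups. \emph{Comment. Math. Helv.}, 44:45--60, 1969.

\bibitem[Rec66]{Rector} D.~L.~Rector. An unstable Adams spectral sequence. \emph{Topology}, 5:343--346, 1966.

\bibitem[Ser51]{Serre} J.-P.~Serre. Homologie singuli\`ere des espaces fibr\'es. \emph{Ann. of Math.}, 54:425--505, 1951.

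\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:sections}}\label{app}

We resolve $I$ by a complex whose generators are located at individual boxes, and then study the tensor powers of this complex. All modules are over the principal ideal domain $R$.

\paragraph{Sheaves on the poset of boxes.}
A \emph{sheaf} on $\Bx=\Bx_r$ assigns a module to each box, with restriction maps to smaller boxes. These are the sheaves on the finite space whose open sets are the down-sets of $\Bx$. For a down-set $\Dn$, let $H^i(\Bx,\Dn;-)$ be the derived functors of taking the global sections which vanish on $\Dn$. They are zero above a fixed degree, because $\Bx$ is finite.

With constant coefficients they give the cohomology of the pair of order complexes, and this is $H^i(\Omega,|\Dn|)$, where $|\Dn|$ is the union of the boxes in $\Dn$. Indeed, boxes are contractible, and among the boxes in $\Dn$ containing a given point of $|\Dn|$ there is a smallest one.

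Call a sheaf $C$ \emph{elementary} if $C(B)=\bigoplus_{T\subseteq B}C_T$ for some free modules $C_T$, $T\in\Bx$, with projections as restriction maps. Its sections over $\Dn$ are $\bigoplus_{T\in\Dn}C_T$. So it is flasque, and hence acyclic for the functors above. Its global sections which vanish on $\Dn$ form the module $C[\Dn]=\bigoplus_{T\notin\Dn}C_T$. A morphism of elementary sheaves $C\to C'$ sends $C_T$ into $\bigoplus_{T'\supseteq T}C'_{T'}$.

\paragraph{The negative part of the complex.}
For $n\ge0$, let $E_n(U)$ be the group of maps from the join $U*\Delta^n$ to $\Lambda$. For a simplex $\sigma$ of $\Omega$, the complexes $\partial\sigma*\Delta^n\subseteq\sigma*\Delta^n$ are both contractible. So the homomorphism $E_n(\sigma)\to E_n(\partial\sigma)$ is onto. Let $J_\sigma$ be its kernel, and choose a set-theoretic section which sends $1$ to $1$. Building a map one simplex at a time gives bijections
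\[ E_n(U)\cong\Lambda_n\times\prod_{\sigma\subseteq U}J_\sigma, \]
under which restrictions become projections and the map $1$ has all coordinates $1$. Write $R[J_\sigma]=R\cdot1\oplus I_\sigma$, where $I_\sigma$ consists of the elements of mass zero. Define $C^{-n-1}(B)$ as the kernel of $R[E_n(B)]\to R[\Lambda_n]$. Then
\begin{equation}\label{eq:elem}
C^{-n-1}(B)=\bigoplus_{\Sigma}R[\Lambda_n]\otimes\bigotimes_{\sigma\in\Sigma}I_\sigma,
\end{equation}
where $\Sigma$ runs over the non-empty sets of simplices of $B$. Grouping the sets $\Sigma$ by the smallest box $T$ containing them shows that $C^{-n-1}$ is elementary.

As $n$ varies, the $E_n(B)$ form a simplicial set, which maps to the discrete set $E(B)$. Each fiber is a contractible Kan complex. Indeed, filling a sphere in a fiber means extending a map along $B*\partial\Delta^n\subseteq B*\Delta^n$, and both of these complexes are contractible. So the chain complex $R[E_\bullet(B)]$ has homology $R[E(B)]$ in degree $0$ and none elsewhere. The long exact sequence of the surjection $R[E_\bullet(B)]\to R[\Lambda_\bullet]$ now gives a complex
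\[ \cdots\to C^{-2}\to C^{-1}\to I\to0. \]
It is exact at $I$ and at $C^{-1}$, since $H_1(\Lambda;R)=0$. Its cohomology at $C^{-t}$, for $t\ge2$, is the constant sheaf $H_t(\Lambda;R)$. We write $\delta$ for the differential.

An element $z\in C^{-1}_T$ is given by tensors as in \eqref{eq:elem}, with $\Lambda_0=1$. The same tensors define an element of $R[E_0(\Omega)]$, supported on maps whose coordinates are $1$ at all simplices not contained in $T$. Restricting it to $\Omega$ gives the following.
\begin{itemize}
\item[$(*)$] The section $\delta z$ is $B\mapsto\zeta|_B$, for some $\zeta\in R[E(\Omega)]$ of mass zero which is supported on maps equal to $1$ on every box disjoint from $T$.
\end{itemize}

\paragraph{The non-negative part.}
A sheaf $\mathcal{F}$ with free values embeds in the elementary sheaf with $C_T=\mathcal{F}(T)$, and the cokernel again has free values. Repeating this gives a resolution $0\to I\to C^0\to C^1\to\cdots$ by elementary sheaves. We splice it with the negative part.

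The resulting complex $C$ has the constant cohomology sheaf $R$ in degrees $-m,-2m,\dots$, and no other cohomology. Since $\Omega$ has dimension $d$, the sheaves in degrees $-2m$ and below contribute to hypercohomology only in degrees at most $d-2m=q-m$. Hence, naturally in the down-set $\Dn$,
\begin{equation}\label{eq:coh}
H^i(C[\Dn])\cong H^{i+m}(\Omega,|\Dn|;R)\qquad\text{for }i>q-m.
\end{equation}

Let $\mathcal{Z}$ be the kernel of $C^q\to C^{q+1}$. By \eqref{eq:coh}, $H^1(\Bx,\Dn;\mathcal{Z})=H^{d+1}(\Omega,|\Dn|;R)=0$ for every $\Dn$. So $\mathcal{Z}$ is flasque. In particular, $\mathcal{Z}(B)$ maps onto the free module of sections over the proper sub-boxes of $B$. Splitting these surjections shows, by induction on $B$, that $\mathcal{Z}$ is elementary. We replace $C^q$ by $\mathcal{Z}$ and all later terms by $0$. Then \eqref{eq:coh} still holds, and $I$ is still the kernel of $C^0\to C^1$.

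\paragraph{Removing the top cohomology.}
Let $\Dn_0$ be the set of boxes contained in $O_\ell$. The pair $(\Omega,O_\ell)$ has cohomology $R$ in degree $d$ and none elsewhere. Extend $C[\Dn_0]$ to a complex $D$ by one more term, $D^{q+1}=H^q(C[\Dn_0])\cong R$, with the quotient map as the last differential. We give this term a new location $\infty$. Thus $D=\bigoplus_TD_T$, where $T$ is $\infty$ or a box outside $\Dn_0$.

Call two boxes \emph{near} if they lie in a common box of size at most $\rho$. The boxes in $\Bx$ near $\prod_i[a_i,b_i]\in\Bx$ are exactly those contained in $\prod_i[b_i-\rho,a_i+\rho]$, whose sides are at most $2\rho<2\ell$. Let $\Dn$ consist of $\Dn_0$ and all boxes near one of at most $j-1$ given boxes. By Lemma \ref{lem:boxes} and the exact sequence of a triple, $H^i(\Omega,|\Dn|)\to H^i(\Omega,O_\ell)$ is an isomorphism for $i>j$. Since $j\le q$, \eqref{eq:coh} gives the following.
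\begin{itemize}
\item[$(**)$] The subcomplex $C[\Dn]\oplus D^{q+1}$ of $D$ is exact in all degrees $i\ge q+1-m$.
\end{itemize}

\paragraph{The tensor power.}
Let $Y\subseteq D^{\otimes j}$ be the sum of the modules $D_{T_1}\otimes\dots\otimes D_{T_j}$ in which no two of the $T_i$ are near; here $\infty$ is near nothing. Enlarging boxes preserves this condition. So $Y$ is stable under the commuting differentials $\delta_1,\dots,\delta_j$ of the $j$ factors. In each direction, $Y$ is a direct sum of complexes as in $(**)$, tensored with free modules. So in each direction it is exact in degrees at least $q+1-m$, and zero above degree $q+1$.

For $0\le a<j$, let $Y_a$ consist of the elements of $Y$ which have degree $0$ in the first $a$ directions and are annihilated by $\delta_1,\dots,\delta_a$. We claim that $Y_a$ is exact in each remaining direction in all degrees at least $(a+1)(q+1)-m$. This bound is at most $0$, since $j(q+1)\le(p-1)(2p-1)\le m$.

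The case $a=0$ was shown above. For $a\ge1$, exactness of $Y_{a-1}$ in direction $a$ gives an exact sequence
\[ 0\to Y_a\to Y_{a-1}^0\to Y_{a-1}^1\to\dots\to Y_{a-1}^{q+1}\to0, \]
where superscripts are degrees in direction $a$. Break it into $q+1$ short exact sequences of complexes in any later direction. Working from the right, each long exact sequence raises the threshold for exactness by at most one. This proves the claim.

\paragraph{Proof of (a) and (b).}
All our modules are flat, so $I(B_1)\otimes\dots\otimes I(B_j)$ is the common kernel of the $\delta_i$ on $C^0(B_1)\otimes\dots\otimes C^0(B_j)$. Hence a section over $\Bx^j$ is an element of $\bigoplus C^0_{T_1}\otimes\dots\otimes C^0_{T_j}$ annihilated by all $\delta_i$. In any multidegree, a tensor vanishes on the degenerate tuples exactly when its components at degenerate $(T_1,\dots,T_j)$ are zero, that is, when it lies in $Y$. Since $q\ge2$, the location $\infty$ does not occur in degrees up to $2$.

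For (a), extend the given section by zero components to a tensor $\omega$ of multidegree $0$. Then every $\delta_i\omega$ lies in $Y$. Suppose that $\delta_1,\dots,\delta_a$ annihilate $\omega$, where $a<j$. Then $\delta_{a+1}\omega$ is a cycle of $Y_a$ of degree $1$ in direction $a+1$. By the claim it equals $\delta_{a+1}\omega'$ for some $\omega'\in Y_a$ of multidegree $0$. Replace $\omega$ by $\omega-\omega'$, which has the same values on the degenerate tuples. After $j$ steps, $\omega$ is the required section.

For (b), the given section $\omega$ is a cycle of $Y_{j-1}$ of degree $0$ in direction $j$. So $\omega=\delta_j\eta_1$ with $\eta_1\in Y_{j-1}$. If $j\ge2$, then $\eta_1$ is in turn a cycle of $Y_{j-2}$ of degree $0$ in direction $j-1$. Continuing in this way, we obtain $\omega=\delta_j\cdots\delta_1\eta$ with $\eta\in Y$ of multidegree $(-1,\dots,-1)$. So $\omega$ is a sum of tensors $\delta z_1\otimes\dots\otimes\delta z_j$, where $z_i\in C^{-1}_{T_i}$ and $(T_1,\dots,T_j)$ is non-degenerate. By $(*)$, these have the required form.\qed

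\end{document}
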